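# Continuous-time distributed equilibrium seeking for nonmonotone constrained games over switching digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers generalized Nash equilibrium seeking when the pseudo-gradient need not be monotone and the nonlinear coupling constraints need not be shared or jointly convex. The costs and constraints are three times continuously differentiable and convex in each player's own variable. The strategy sets are compact boxes, and a Mangasarian–Fromovitz-type condition holds. Monotone games with shared convex constraints and a KKT point are also covered, with possibly unbounded boxes. A continuous-time algorithm is proposed in which the players, starting from prescribed auxiliary states, follow a randomly perturbed homotopy curve over a uniformly jointly strongly connected digraph. After a local rescaling by each player, one choice of gains works for all such games of a given size. With probability one, the strategy profile approaches the equilibrium set with no residual error. The least KKT residual attained by time $t$ is $O(t^{-1/(21d+80)})$, where $d$ is the number of primal and dual variables. The profile converges to a single equilibrium if the data are analytic or semialgebraic. It converges exponentially if all KKT points are regular, which is a generic property.

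**Keywords:** Generalized Nash equilibrium; Nonmonotone game; Directed network; Homotopy; Time-scale separation

## 1. Introduction

Games with coupled constraints describe competition for limited resources in power, traffic and communication networks. Their equilibria exist under mild conditions: compactness, convexity of each player's own problem, and some regularity of the constraints (Debreu, 1952; Rosen, 1965). Distributed algorithms, in which a player knows only its own data and hears only its neighbors, have required much more.

Zou, Huang, Meng, and Ren (2021) combined a consensus observer with projected primal–dual dynamics on a fixed strongly connected digraph. Their main result, Theorem 4.2, assumes a strongly monotone pseudo-gradient and one shared convex constraint. It asserts convergence to a neighborhood of an equilibrium, which shrinks as the observer gain grows. Exact convergence for strongly monotone games on undirected graphs was obtained by Bianchi and Grammatico (2021a). Linear rates are known for time-varying networks without coupling constraints (Bianchi & Grammatico, 2021b) and for certain coupled inequalities (Meng & Li, 2022). Gadjov and Pavel (2023) and Li and Pavel (2024) weakened the monotonicity requirement. More recently, strongly monotone games with nonlinear shared constraints have been treated in prescribed time (Mudrik, Kaminer, Kragelund, & Clark, 2026) and without multipliers (Tatarenko, Latafat, & Bemporad, 2026). These results rest on monotonicity or a quantitative relaxation of it, and their coupling constraints are shared.

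Centralized methods can dispense with monotonicity. Probability-one homotopies (Chow, Mallet-Paret, & Yorke, 1978) and their versions for complementarity problems (Billups & Watson, 2002; Kojima, Megiddo, & Noma, 1991) trace a curve from a trivial problem to a solution. Xu, Dai, and Yu (2009) applied this idea to generalized games, and Daskalakis, Golowich, Skoulakis, and Zampetakis (2023) gave related second-order dynamics for min-max problems. Such methods use the full Jacobian to orient the curve and to choose a safe speed. In a network no player has this Jacobian. A small lag can also move the players onto another branch, which may be a closed loop.

This paper shows that a network can nevertheless follow the curve. The contributions are threefold. First, the monotonicity assumptions of Zou et al. (2021) are removed for smooth games on compact boxes that satisfy a constraint qualification. The constraints may differ between players, the digraph may switch, and the convergence is exact with probability one. Second, the players estimate the conditioning of the curve online and slow down accordingly. After a local rescaling, the admissible gains depend on the dimensions and the connectivity constants but not on the game. Third, rates are established: an explicit best-iterate bound for the whole class, a power law for analytic games, and an exponential rate for regular games. To our knowledge, no earlier distributed dynamics has a convergence guarantee on this class.

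Several ingredients are borrowed. The homotopy is of the classical interior type. Consensus with local residual descent comes from distributed linear solvers (Mou, Liu, & Morse, 2015; Shi, Anderson, & Helmke, 2017). Tying the speed to a condition number follows Shub and Smale (1993), and Proposition 4.1 is an elementary estimate in the spirit of Yomdin (1983). The main new step is the tracking result, Theorem 4.1.

The generality has a price. The data need one more derivative than in Zou et al. (2021). The players use their own second derivatives and exchange auxiliary states with prescribed initial values, which is also why the impossibility theorem of Hart and Mas-Colell (2003) does not apply. On monotone games we do not claim better rates than the specialized methods above.

Section 2 collects two tools and Section 3 formulates the game. Section 4 contains the algorithm and its analysis. Section 5 gives examples and Section 6 concludes.

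**Notations.** $\|\cdot\|$ is the Euclidean or Frobenius norm, $\mathrm{col}$ stacks vectors, and $P_K$ is the projection onto $K$. $\mathcal J H$ is the Jacobian of $H$. For a matrix $A$ with $d$ rows, $\sigma(A)=\min_{\|\mu\|=1}\|\mu^TA\|$. If $\sigma(A)>0$, then $A^+=A^T(AA^T)^{-1}$. The positive constants $c$ and $C$ may change from line to line.

## 2. Preliminaries

### 2.1. Graph theory

Let $\mathcal V=\{1,\dots,n\}$. Put $a_{ik}(t)=1$ if node $i$ hears node $k\ne i$ at time $t$, and $a_{ik}(t)=0$ otherwise. These functions are piecewise constant, and $L(t)$ is the associated Laplacian. The graph is *$(\Delta,\Delta_0)$-connected* if, in every window $[t,t+\Delta]$, the edges present for a total time of at least $\Delta_0>0$ form a strongly connected graph. A fixed strongly connected digraph is $(1,1)$-connected.

For an array $e=(e_1,\dots,e_n)$ of vectors or matrices and a gain $\eta>0$, write
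$$\mathcal L_ie=\eta\sum_k a_{ik}(t)(e_i-e_k).$$

**Lemma 2.1.** *Let the graph be $(\Delta,\Delta_0)$-connected and let $M>0$. There are a locally Lipschitz probability vector $p(t)$ with $\dot p^T=\eta p^TL$, norms $|\cdot|_t$, and constants $c,C$ depending only on $n,\eta,\Delta,\Delta_0,M$, such that $c\|e\|\le|e|_t\le C\|e\|$ and the following holds. If*
$$\dot e_i=-\mathcal L_ie-E_i(t)^TE_i(t)e_i+\varpi_i,\qquad \|E_i(t)\|\le M,$$
*then, with $\bar e=\sum_ip_ie_i$, for almost all $t$,*
$$\frac{d}{dt}|e|_t^2\le-c\sum_i\big(\|e_i-\bar e\|^2+\|E_ie_i\|^2\big)+C\|e\|\|\varpi\|. \tag{1}$$

**Proof.** See Appendix A. ∎

### 2.2. Definable curves

"Definable" refers to the o-minimal structure $\mathbb R_{\rm an}$. It contains all semialgebraic sets and all real-analytic functions restricted to compact boxes. It is closed under Boolean operations, products and projections.

**Lemma 2.2** (van den Dries & Miller, 1996).

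*(a) Let $Z\subset\mathbb R^d\times(0,\infty)$ be definable and one-dimensional. For small $\tau_1>0$, the set $Z\cap\{\tau<\tau_1\}$ is a finite union of disjoint graphs of continuous definable maps on $(0,\tau_1)$.*

*(b) A bounded definable map $\phi$ on $(0,\tau_1)$ has a limit $\phi_0$ at $0$, and $\|\phi(\tau)-\phi_0\|=O(\tau^\varkappa)$ for some $\varkappa>0$.*

## 3. Problem statement

Player $i\in\mathcal V$ chooses $x_i$ in a private set $\Omega_i\subseteq\mathbb R^{n_i}$, which is a product of closed intervals of positive, possibly infinite, length. Put $x=\mathrm{col}(x_1,\dots,x_n)\in\mathbb R^N$ and $\Omega=\prod_i\Omega_i$. Player $i$ has a private cost $f_i(x)$.

There are $m$ constraints $g_k(x)\le0$. Constraint $k$ binds, and is known to, a nonempty set $S_k$ of players. It is shared if $S_k=\mathcal V$ and player-specific if $S_k$ is a singleton.

**Definition 3.1.** A profile $x^*$ is a *generalized Nash equilibrium* (GNE) if, for each $i$, $x_i^*$ solves
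$$\min_{x_i\in\Omega_i}f_i(x_i,x^*_{-i})\quad\text{subject to}\quad g_k(x_i,x_{-i}^*)\le0\ \text{ for all $k$ with } i\in S_k .$$

Let $F=\mathrm{col}(\nabla_{x_1}f_1,\dots,\nabla_{x_n}f_n)$. Let $G_k$ have $i$th block $\nabla_{x_i}g_k$ for $i\in S_k$, and zero blocks otherwise. Set
$$d=N+m,\qquad w=\mathrm{col}(x,\lambda),\qquad K=\Omega\times\mathbb R_+^m=\prod_{j=1}^d[l_j,h_j],$$
and
$$T(w)=\begin{bmatrix}F(x)+\sum_k\lambda_kG_k(x)\\-g(x)\end{bmatrix},\qquad \mathrm{res}(w)=\|w-P_K(w-T(w))\|. \tag{2}$$
A *KKT point* is a zero of $\mathrm{res}$.

**Assumption 3.1** (Differentiability and convexity). All $f_i$ and $g_k$ belong to $C^3(\mathbb R^N)$. Each $f_i$ is convex in $x_i$, and each $g_k$ is convex in $x_i$ for $i\in S_k$.

**Assumption 3.2** (Existence condition). At least one of the following holds.

- **(A)** $\Omega$ is compact. For every $x\in\Omega$ there is $x'\in\Omega$ such that $G_k(x)^T(x'-x)<0$ for all $k$ with $g_k(x)\ge0$.
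- **(B)** $F$ is monotone on $\mathbb R^N$, every $g_k$ is convex and shared, and a KKT point exists.

**Assumption 3.3** (Connectivity). The graph is $(\Delta,\Delta_0)$-connected.

**Remark 3.1.** Under Assumption 3.1 each player's KKT conditions are sufficient, so the $x$-part of a KKT point is a GNE.

Condition (A) is an extended Mangasarian–Fromovitz condition (cf. Facchinei & Kanzow, 2010) and involves no monotonicity. For compact $\Omega$, the gradient inequality shows that it holds in two classical settings:

- the constraints are shared and convex, and have a Slater point in $\Omega$;
- the constraints are player-specific, and each player has a strictly feasible choice in $\Omega_i$ against every profile in $\Omega$.

Condition (B) contains the games of Zou et al. (2021) under Slater's condition. Some such qualification is also needed for the KKT characterization used there.

A KKT point $w^*$ is *regular* if $T_j(w^*)\neq0$ whenever $w^*_j\in\{l_j,h_j\}$, and the principal submatrix of $\mathcal JT(w^*)$ on the remaining indices is nonsingular. Adding linear terms to the costs and constants to the constraints replaces $T$ by $T+\mu$ with $\mu\in\mathbb R^d$.

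**Lemma 3.1.** *Under Assumption 3.1, for almost every $\mu\in\mathbb R^d$, all KKT points of $T+\mu$ are regular.*

**Proof.** Fix one of the finitely many relatively open faces of $K$, and let $I$ be its set of free indices. By Sard's theorem, for almost every $\mu_I$ the solutions of $T_I+\mu_I=0$ on this face are nonsingular, hence countable. For almost every choice of the other entries of $\mu$, no $T_j+\mu_j$ with $j\notin I$ vanishes at these solutions. Fubini's theorem completes the proof. ∎

## 4. Main results

We first construct $d$ equations in $d+1$ unknowns, each known to one player, whose solution curve leads to the KKT points. We then show that the players can follow this curve.

### 4.1. Seeking algorithm synthesis

Each primal coordinate is *owned* by its player, and coordinate $N+k$ is owned by one member of $S_k$. Let $z=\mathrm{col}(w,\tau)\in\mathbb R^{d+1}$, $\theta=\max\{1-\tau,0\}^3$ and $\iota=\mathrm{col}(0_N,\mathbf 1_m)$. Define
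$$\alpha_j=w_j-\theta l_j+\tau,\qquad\beta_j=\theta h_j-w_j+\tau,\qquad \nu_j=\frac{\tau^2}{\alpha_j}-\frac{\tau^2}{\beta_j}.$$
By convention, $\alpha_j=\infty$ if $l_j=-\infty$, $\beta_j=\infty$ if $h_j=\infty$, and $1/\infty=0$. Let $\pi_j$ be the product of the finite numbers among $\alpha_j,\beta_j$, with $\pi_j=1$ if there are none. Let $o_j=1_{\{l_j>-\infty\}}-1_{\{h_j<\infty\}}$.

The owner of $j$ draws, once and privately, independent numbers $\zeta_{j0},\dots,\zeta_{j,d+1}$ uniformly from $[0,1]$. It then forms
$$\xi_j(z)=\zeta_{j0}+\sum_{l=1}^{d+1}\frac{\zeta_{jl}\,z^{(l)}}{\sqrt{1+(z^{(l)})^2}},$$
where $z^{(l)}$ is the $l$th coordinate of $z$, and
$$R_j(z)=\theta\big(T_j(w+\tau\iota)+\tau\xi_j(z)\big)+\tau(w_j+o_j)-\nu_j,\qquad H_j=\rho_j\pi_jR_j. \tag{3}$$
The *weight* $\rho_j$ is a smooth positive function on $\mathbb R^{d+1}$ that does not depend on $\zeta$ and is at least $1$ on $\{0\}\times[3/2,2]$. The choice $\rho_j\equiv1$ is allowed. The factor $\pi_j$ clears the denominators, so $H$ extends to a $C^2$ map on $\mathbb R^{d+1}$. Put $A=\mathcal JH$ and
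$$Z=\{z:\ H(z)=0,\ 0<\tau\le2,\ \alpha_j>0,\ \beta_j>0\ \text{for all }j\}.$$

Two observations will be used repeatedly.

First, $\alpha_j+\beta_j\ge2\tau$. Hence $H_j\ne0$ whenever $\tau>0$ and $\alpha_j\beta_j$ has a vanishing factor. A connected subset of $\{H=0,\ 0<\tau\le2\}$ that meets $Z$ therefore lies in $Z$.

Second, for $\tau\ge1$ and $\alpha_j,\beta_j>0$, the function $R_j$ depends only on $(w_j,\tau)$, satisfies $\partial R_j/\partial w_j\ge1$, and vanishes at $w_j=0$. Thus
$$Z\cap\{\tau\ge1\}=\{0\}\times[1,2],\quad\text{and there}\quad A=[D\ \ 0]\ \text{ with $D$ diagonal},\ D_{jj}\ge\rho_j. \tag{4}$$

**Lemma 4.1.** *Under Assumptions 3.1 and 3.2 there is $C_0$, independent of $\zeta$, such that on $Z$,*
$$\|w\|\le C_0,\qquad \mathrm{res}(w)\le C_0\tau,\qquad \min\{\alpha_j,\beta_j\}\ge\tau^2/C_0 .$$

**Proof.** Note that $|\xi_j|\le d+2$ and $|1-\theta|\le3\tau$.

*Boundedness under (A).* The inequalities $\alpha_j,\beta_j>0$ bound $x$. Write $\lambda_k^+=w_{N+k}+\tau=\alpha_{N+k}>0$. The equation $R_{N+k}=0$ reads
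$$\tau\lambda^+_k-\tau^2/\lambda^+_k=\theta g_k(x)+O(\tau). \tag{5}$$
Hence $\lambda_k^+\le C/\tau$.

Suppose that $\|\lambda^+\|\to\infty$ along a sequence, with $\zeta$ allowed to vary. Then $\tau\to0$. Along a subsequence, $x\to\bar x\in\Omega$ and $\lambda^+/\|\lambda^+\|\to\mu\ge0$. If $\mu_k>0$, the left side of (5) is eventually positive, so $g_k(\bar x)\ge0$.

Put $\bar G=\sum_k\mu_kG_k(\bar x)$. For $j\le N$, dividing $R_j=0$ by $\|\lambda^+\|$ gives $\nu_j/\|\lambda^+\|\to\bar G_j$. If $\bar x_j<h_j$, then $\beta_j$ is bounded away from zero, so $\bar G_j\ge0$. Likewise $\bar G_j\le0$ if $\bar x_j>l_j$. Therefore $\bar G^T(x'-\bar x)\ge0$ for all $x'\in\Omega$, which contradicts (A).

*Boundedness under (B).* Here $T$ is monotone on $\mathbb R^N\times\mathbb R^m_+$. Let $w^*$ be a KKT point and put $e=w-\theta w^*$. Since $w^*\in K$, we have $-\beta_j<e_j<\alpha_j$, and hence $\nu_je_j\le2\tau^2$.

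If $T_j(w^*)>0$, then $w_j^*=l_j$ and $e_j>-\tau$. If $T_j(w^*)<0$, then $w_j^*=h_j$ and $e_j<\tau$. Consequently,
$$T(w+\tau\iota)^Te\ge T(\theta w^*+\tau\iota)^Te\ge T(w^*)^Te-C\tau\|e\|\ge-C\tau(1+\|e\|).$$
It follows that $0=R^Te\ge\tau\big(w^Te-C\|e\|-C\big)$, which bounds $w$.

*The other two bounds.* Now $R_j=0$ gives $\nu_j=T_j(w)+O(\tau)$, so $\nu_j$ is bounded. If $\alpha_j<\tau$, then $\beta_j>\tau$ and $\tau^2/\alpha_j=\nu_j+\tau^2/\beta_j\le C$. The same argument applies to $\beta_j$.

The $j$th entry of $w-P_K(w-T(w))$ is the median of $w_j-h_j$, $T_j(w)$ and $w_j-l_j$. It differs by $O(\tau)$ from the median of $-\beta_j,\nu_j,\alpha_j$. For $\nu_j\ge0$, the latter lies between $0$ and $\min\{\tau^2/\alpha_j,\alpha_j\}\le\tau$. The case $\nu_j<0$ is symmetric. ∎

The weights are called *normalized* if, for all $\zeta$, the first and second derivatives of $H$ are bounded on $\mathbb R^{d+1}$ by a fixed constant depending only on $d$.

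**Lemma 4.2.** *Under Assumption 3.1, each player can construct normalized weights for the coordinates it owns from its own data.*

**Proof.** Fix a smooth $\psi_0\ge0$ that is supported in the unit ball around $(0,2)$ and equals $1$ on $\{0\}\times[3/2,2]$. On this ball $\theta=0$, so $\pi_jR_j$ is one of four polynomials that do not depend on the game.

Let $\psi_1,\psi_2,\dots\ge0$ be a locally finite family of smooth compactly supported functions whose positivity sets cover $\mathbb R^{d+1}$. Choose $c_{jk}>0$ so that $c_{jk}\psi_k\pi_jR_j$ has $C^2$ norm at most $2^{-k}$ for all $\zeta$. Then take $\rho_j=\psi_0+\sum_{k\ge1}c_{jk}\psi_k$. ∎

Fix a matrix $b\in\mathbb R^{d\times r}$. Let $H_{[i]}$, $A_{[i]}$ and $b_{[i]}$ consist of the rows owned by player $i$. This player keeps three auxiliary states:

- an estimate $z_i=\mathrm{col}(\hat x_i,\hat\lambda_i,\tau_i)$ of a point of $Z$;
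- an estimate $v_i\in\mathbb R^{d+1}$ of the unit tangent;
- a *probe* $y_i\in\mathbb R^{(d+1)\times r}$, which measures the conditioning.

With $H_{[i]}$ and $A_{[i]}$ evaluated at $z_i$, the algorithm is
$$\begin{aligned}
\dot z_i&=-\mathcal L_iz-A_{[i]}^TH_{[i]}+\frac{\varepsilon\,\tau_i}{(1+\|y_i\|^2)^3}\,v_i,\\
\dot v_i&=-\mathcal L_iv-A_{[i]}^TA_{[i]}v_i+(1-\|v_i\|^2)v_i,\\
\dot y_i&=-\mathcal L_iy-A_{[i]}^T\big(A_{[i]}y_i-(2-\tau_i)b_{[i]}\big)-v_iv_i^Ty_i,\\
\dot x_i&=-x_i+P_{\Omega_i}(\hat x_{ii}).
\end{aligned} \tag{6}$$
Here $\hat x_{ii}$ is the $i$th block of $\hat x_i$, and $\varepsilon>0$ is a constant gain. The initial values are
$$z_i(0)=\mathrm{col}(0,2),\qquad v_i(0)=\mathrm{col}(0,-1),\qquad y_i(0)=0,$$
while $x_i(0)$ is arbitrary.

The right side of (6) is locally Lipschitz in the state. Player $i$ uses only its own data and the triples $(z_k,v_k,y_k)$ of its current neighbors. If $x_i(0)\in\Omega_i$, then $x_i(t)\in\Omega_i$ for all $t$.

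### 4.2. Convergence analysis

The analysis has three parts. Proposition 4.1 describes the curve, Theorem 4.1 shows that the network follows it, and Theorem 4.2 draws the conclusions for the game.

**Proposition 4.1.** *Under Assumptions 3.1 and 3.2, the following hold with probability one.*

*(a) $A$ has rank $d$ on $Z$.*

*(b) There is a finite random $C$ such that, for every $\tau_0\in(0,2]$, the set $Z\cap\{\tau\ge\tau_0\}$ has length at most $C\tau_0^{-(3d+1)}$, and $\|A^+\|\le C\tau_0^{-(3d+13)}$ on this set.*

**Proof.** See Appendix B. ∎

Whenever (a) holds, $Z$ is a one-dimensional $C^2$ manifold. By (4), its only boundary point is $(0,2)$. The component $\Gamma$ through this point is therefore a half-open arc (Milnor, 1965, Appendix). Parametrize it by arc length as
$$\gamma(s)=\mathrm{col}(w(s),\tau(s)),\qquad 0\le s<s_\infty\le\infty.$$
By Lemma 4.1, each set $\Gamma\cap\{\tau\ge\tau_0\}$ is compact. Hence
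$$\tau(s)\to0\quad\text{as }s\to s_\infty. \tag{7}$$
The function $\tau(s)$ need not be monotone. Along $\Gamma$, define
$$q=\gamma',\qquad B=A(\gamma)^+,\qquad Y=(2-\tau)Bb,\qquad\omega=\sqrt{1+\|Y\|^2},\qquad u=\varepsilon\tau\omega^{-6}.$$

**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold, and let $A$ have rank $d$ on $Z$. Suppose that the first and second derivatives of $H$ are bounded by $M$ within distance $1$ of $\Gamma$, and that*
$$\|B(s)\|\le\kappa\,\omega(s)\quad\text{for all }s. \tag{8}$$
*Then there are $\varepsilon^*,C>0$, depending only on $n,d,\eta,\Delta,\Delta_0,M,\kappa,\|b\|$, with the following property. For $0<\varepsilon\le\varepsilon^*$, the solution of (6) exists for all $t\ge0$, and there is a locally Lipschitz function $s(t)\to s_\infty$ with $s(0)=0$ and*
$$\tfrac12u(s)\le\dot s\le2u(s),\qquad\|z_i(t)-\gamma(s(t))\|\le C\varepsilon\,\tau(s(t)). \tag{9}$$

**Proof.** All constants depend only on the listed quantities. A prime denotes $d/ds$, and $A$ or $A_{[i]}$ without an argument is evaluated at $\gamma(s)$.

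*Step 1: variation along the curve.* We have $Aq=0$, $AY=(2-\tau)b$, $q^TY=0$ and $BA+qq^T=I$. Differentiation gives
$$q'=-BA'q,\qquad Y'=-B(A'Y+\tau'b)-q\,q'^TY.$$
By (8),
$$\|q'\|\le C\omega,\qquad|\omega'|\le\|Y'\|\le C\omega^2,\qquad|\tau'|\le1. \tag{10}$$

*Step 2: the reference point.* Let $\bar z=\sum_ip_iz_i$, with $p$ from Lemma 2.1. Define $s(t)$ by
$$q(s)^T\big(\bar z(t)-\gamma(s)\big)=0,\qquad s(0)=0. \tag{11}$$
The implicit function theorem applies as long as $|q'^T(\bar z-\gamma)|<1$. At $s=0$ we extend $\gamma$ by its tangent line for this purpose.

Put $\tilde z_i=z_i-\gamma(s)$, $\tilde v_i=v_i-q(s)$ and $\tilde y_i=y_i-Y(s)$, and define the scaled errors
$$X=\frac{|\tilde z|_t}{\omega^2u},\qquad V=\frac{|\tilde v|_t}{\omega^4u},\qquad W=\frac{|\tilde y|_t}{\omega^7u}.$$
All three vanish at $t=0$.

Let $\Lambda\ge1$, let $\delta>0$ be small, and assume $\varepsilon\Lambda^2\le\delta$. Consider the maximal interval $[0,t_1)$ on which the solution and $s(t)$ exist and $X,V,W\le\Lambda$. The constants below do not depend on $\Lambda$, $\varepsilon$ or $\delta$. Since $\tau\le2$ and $\omega\ge1$, on this interval
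$$\begin{gathered}\|\tilde z\|\le C\delta\tau\omega^{-4},\qquad\|\tilde v\|\le C\delta,\qquad\|\tilde y\|\le C\delta\omega,\\ \|\tilde z\|^2\le C\delta u,\qquad\|\tilde v\|^2\le C\delta\omega^2u.\end{gathered} \tag{12}$$
In particular, $\varepsilon\tau_i(1+\|y_i\|^2)^{-3}=u(1+O(\delta))$.

Because $\dot p^T=\eta p^TL$, the consensus terms cancel in $\dot{\bar z}$. Because $A_{[i]}q=0$ and $H(\gamma)=0$,
$$q^TA_{[i]}(z_i)^TH_{[i]}(z_i)=O(\|\tilde z\|^2)=O(\delta u).$$
Differentiating (11) therefore yields
$$\big(1-q'^T(\bar z-\gamma)\big)\dot s=q^T\dot{\bar z}=u(1+O(\delta)).$$
By (10) and (12), the first factor is $1+O(\delta)$. For small $\delta$, this proves $u/2\le\dot s\le2u$. Using (10) again,
$$\Big|\frac d{dt}\log(\omega^ju)\Big|\le C(\tau^{-1}+\omega)u\le C\delta\omega^{-2},\qquad j=2,4,7. \tag{13}$$

*Step 3: the error equations.* Taylor expansion of (6) shows that each error $e\in\{\tilde z,\tilde v,\tilde y\}$ satisfies
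$$\dot e_i=-\mathcal L_ie-A_{[i]}^TA_{[i]}e_i-\mu\,qq^Te_i+\varpi_i,$$
with the following coefficients and remainders:
$$\begin{array}{lll}
e=\tilde z:&\mu=0,&\|\varpi\|\le C(\|\tilde z\|^2+u)\le Cu,\\[2pt]
e=\tilde v:&\mu=2,&\|\varpi\|\le C(\|\tilde z\|+\|\tilde v\|^2+\omega u)\le C(1+X)\omega^2u,\\[2pt]
e=\tilde y:&\mu=1,&\|\varpi\|\le C(\omega\|\tilde z\|+\omega\|\tilde v\|+\omega^2u)\le C(1+X+V)\omega^5u.
\end{array}$$
The terms $u$, $\omega u$ and $\omega^2u$ account for the propulsion and for $q\dot s$, $q'\dot s$ and $Y'\dot s$. The second line uses
$$(1-\|v_i\|^2)v_i=-2qq^T\tilde v_i+O(\|\tilde v_i\|^2).$$
The third line uses $A_{[i]}Y=(2-\tau)b_{[i]}$, $q^TY=0$ and $\|y_i\|\le C\omega$.

Apply Lemma 2.1 with $E_i=\mathrm{col}(A_{[i]},\sqrt\mu\,q^T)$, and let $\mathcal D$ be the sum in (1). Then
$$\|A\bar e\|^2=\sum_i\|A_{[i]}\bar e\|^2\le C\mathcal D.$$
Moreover $\|q^T\bar e\|^2\le C\mathcal D$. For $\mu>0$ this follows from the definition of $E_i$. For $e=\tilde z$, the left side is zero by (11).

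Since $\bar e=BA\bar e+qq^T\bar e$, condition (8) gives $\|e\|^2\le C\omega^2\mathcal D$. Hence, almost everywhere,
$$\frac d{dt}|e|_t\le-c\,\omega^{-2}|e|_t+C\|\varpi\|.$$
Combining this with (13), for small $\delta$,
$$\begin{aligned}\dot X&\le\omega^{-2}(-cX+C),\\ \dot V&\le\omega^{-2}\big(-cV+C(1+X)\big),\\ \dot W&\le\omega^{-2}\big(-cW+C(1+X+V)\big).\end{aligned}$$

*Step 4: closing the estimate.* These inequalities bound $X$, then $V$, then $W$, by a constant $C_1$ that does not depend on $\Lambda$. Fix $\delta$ as required above. Take $\Lambda=C_1+1$ and $\varepsilon^*=\delta/\Lambda^2$, so that the bound $\Lambda$ is never attained.

Next, $|\tau'\dot s|\le2\varepsilon\tau$ gives $\tau(s(t))\ge2e^{-2\varepsilon t}$. By (7), on bounded time intervals $s(t)$ stays in a compact subset of $[0,s_\infty)$, and all states stay bounded. Thus $t_1=\infty$.

Since $u$ is positive and continuous on $[0,s_\infty)$, we have $s(t)\to s_\infty$. Finally, $\|\tilde z\|\le C\omega^2u\le C\varepsilon\tau$. ∎

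We now state the main result.

**Theorem 4.2.** *Consider algorithm (6) with $b=I_d$, normalized weights and any $\eta>0$. There is $\varepsilon^*>0$, depending only on $n,d,\eta,\Delta,\Delta_0$, such that the following holds for every $\varepsilon\in(0,\varepsilon^*]$ and every game and graph satisfying Assumptions 3.1–3.3. With probability one, for every $x(0)$, the solution exists for all $t\ge0$ and has the properties below.*

*(i) For each $i$, $\tau_i(t)\to0$ and $\mathrm{res}(x(t),\hat\lambda_i(t))\le C\tau_i(t)$. The profile $x(t)$ is bounded, and all its limit points are GNEs.*

*(ii) For $t>0$,*
$$\min_{0\le t'\le t}\ \max_i\ \mathrm{res}(x(t'),\hat\lambda_i(t'))\le Ct^{-1/(21d+80)}.$$

*(iii) If each $f_i$ and $g_k$ is real analytic or semialgebraic, then $\|x(t)-x^*\|=O(t^{-\varkappa})$ for some GNE $x^*$ and some $\varkappa>0$.*

*(iv) If all KKT points are regular, then $\|x(t)-x^*\|\le Ce^{-ct}$ for some GNE $x^*$.*

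*The constants $c,C,\varkappa$ may depend on the game, the gains, the connectivity constants, $\zeta$ and $x(0)$.*

**Proof.** Fix a draw for which Proposition 4.1 holds. For $\tau\ge3/2$, (4) gives $\|B\|\le\sqrt d$. For $\tau\le3/2$, we have $\|B\|\le2\|Y\|$. So (8) holds with $\kappa=2\sqrt d$. The weights are normalized, so $M$ depends only on $d$. Theorem 4.1 thus provides $\varepsilon^*$ with the stated dependence.

Decrease $\varepsilon^*$ so that $\varepsilon\le1/4$ and so that (9) implies $\tau_i/\tau\in[1/2,2]$. Below, $\tau$ means $\tau(s(t))$.

(i) Let $x^\gamma$ be the $x$-part of $\gamma(s(t))$. Its distance from $\Omega$ is $O(\tau)$, and $\|\dot x^\gamma\|\le2\varepsilon\tau$. By (6) and (9),
$$\frac d{dt}(x-x^\gamma)=-(x-x^\gamma)+O(\tau).$$
Since $|\dot\tau|\le\tau/2$, the ratio $\|x-x^\gamma\|/\tau$ is bounded. Hence
$$\|\mathrm{col}(x(t),\hat\lambda_i(t))-w(s(t))\|\le C\tau. \tag{14}$$
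The function $\mathrm{res}$ is locally Lipschitz. The claim now follows from Lemma 4.1, (7) and Remark 3.1.

(ii) Let $\tau_0$ be the minimum of $\tau$ over $[0,t]$. Proposition 4.1(b) gives $s(t)\le C\tau_0^{-(3d+1)}$. Together with $\omega\le C(1+\|B\|)$ and (9), it also gives $\dot s\ge c\,\tau_0^{1+6(3d+13)}$ on $[0,t]$. Therefore
$$t\le C\tau_0^{-(21d+80)}. \tag{15}$$
Apply (i) at a time when the minimum is attained.

(iii) The set $Z$ is bounded and does not depend on the weights, so it is definable. By (7) and Lemma 2.2(a), a tail of $\Gamma$ lies in the graph of one continuous definable map $\hat w(\tau)$. Since $\gamma$ is injective, $\tau(s)$ is decreasing on this tail. Thus $\tau_0=\tau$ in (15) for large $t$.

By Lemma 2.2(b), $\hat w(\tau)$ tends to a point $w^*$ at a power rate in $\tau$. This is a KKT point by Lemma 4.1. Now use (14) and (15).

(iv) Let $w^*$ be a limit point of $w(s)$ as $s\to s_\infty$. It is a KKT point, hence regular. At $\tau=0$ we have $H_j=\rho_j\pi_jT_j$. If $w^*_j$ is an endpoint, row $j$ of $\partial H/\partial w$ at $(w^*,0)$ is a nonzero multiple of the $j$th unit vector. Otherwise it is a positive multiple of $\nabla T_j(w^*)^T$. So this matrix is nonsingular, and near $(w^*,0)$ the zero set of $H$ is a $C^2$ graph $w=\hat w(\tau)$.

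Choose a point $\gamma(s_1)$ on this graph. The piece $0<\tau\le\tau(s_1)$ of the graph is connected and meets $\Gamma$, so it lies in $\Gamma$. Its preimage under $\gamma$ is an interval containing $s_1$ on which $\inf\tau=0$. It therefore contains $[s_1,s_\infty)$.

On this tail, $B$ is bounded, $\tau'\le-c$, and $\|w(s)-w^*\|\le C\tau$. By (9), $\dot\tau\le-c\tau$ for large $t$, and (14) finishes the proof. ∎

With $b=I_d$, each message contains a matrix, and this matrix carries information about the Jacobian along the curve. In cases (iii) and (iv), a single vector suffices.

**Corollary 4.1.** *Let Assumptions 3.1–3.3 hold, together with the hypothesis of Theorem 4.2(iii) or (iv). Take $\rho_j\equiv1$. Let $b\in\mathbb R^d$ have entries that are uniform on $[0,1]$ and independent of each other and of $\zeta$. Each message then consists of $3(d+1)$ numbers. With probability one there is $\varepsilon^*>0$, now depending also on the game and the draw, such that for $0<\varepsilon\le\varepsilon^*$ conclusions (i), (ii) and the corresponding one of (iii), (iv) hold.*

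**Proof.** The constant $M$ is finite because $\Gamma$ is bounded. It remains to verify (8) for some finite $\kappa$, after which the proof of Theorem 4.2 applies.

In the regular case, $B$ is bounded on $\Gamma$. In the analytic or semialgebraic case, $B/\|B\|$ is a bounded definable function of $\tau$ on a tail of $\Gamma$. By Lemma 2.2(b), it converges to a matrix $B_0\ne0$ that does not depend on $b$. Almost surely $B_0b\ne0$, so $\|B\|\le C\|Y\|$ on a tail. On the compact remainder of $\Gamma$, $B$ is bounded. ∎

**Remark 4.1.** Under (B), no randomization is needed for Theorem 4.2(i). With $\zeta=0$, the symmetric part of $\partial R/\partial w$ is at least $\tau I$ on $Z$. Thus $A$ has rank $d$, which is the only part of Proposition 4.1 used in (i). If $F$ is strongly monotone, all KKT points have the same $x$-part. For the games of Zou et al. (2021), with $C^3$ data and a Slater point, $x(t)$ therefore converges exactly to the variational equilibrium, for any $\eta>0$ and $\varepsilon\le\varepsilon^*$.

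**Remark 4.2.** The exponent in (ii) has not been optimized. Some deterioration with $d$ is to be expected in view of the black-box lower bounds of Hirsch, Papadimitriou, and Vavasis (1989). The probes $y_i$ stay bounded in case (iv), but they may grow without bound near a degenerate equilibrium.

## 5. Examples

Both examples are analyzed by hand, and no numerical simulation is reported. There are three players with $\Omega_i=[-1,1]$. Indices are taken modulo $3$, and player $i$ hears only player $i+1$. Let $\Pi$ be the cyclic shift, $(\Pi x)_i=x_{i+1}$.

**Example 5.1.** Take $f_i=\frac12x_i^2+3x_ix_{i+1}$ and the shared constraint $\|x\|^2-4\le0$, which is never active. Each best response is nonincreasing in $x_{i+1}$. The composition of the three is nonincreasing and so has only one fixed point. Hence $0$ is the unique GNE. The map $F=(I+3\Pi)x$ is not monotone.

Linearize the algorithm (13)–(14) of Zou et al. (2021) at this equilibrium. The result contains the closed subsystem
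$$\dot x_i=-x_i-3\hat x_{i,i+1},\qquad\dot{\hat x}_{i,i+1}=-2\eta(\hat x_{i,i+1}-x_{i+1}).$$
Its eigenvalues include the roots of
$$(s+1)(s+2\eta)+6\eta e^{2\pi\mathrm i/3}=0.$$
These two roots have a real sum, and their product has real part $-\eta<0$. Two numbers in the closed left half-plane with a real sum have a product with nonnegative real part. The equilibrium is therefore unstable for every $\eta>0$.

On the other hand, (A) holds, and the KKT point is regular because $\det(I+3\Pi)=28$. By Theorem 4.2(iv), algorithm (6) converges to it exponentially with probability one.

**Example 5.2.** Take $f_i=\frac12x_i^2+3x_ix_{i+1}-\frac72x_i$, with the player-specific constraints
$$g_i=x_i^2+x_ix_{i+1}-\tfrac12\le0.$$
These are not jointly convex. The choice $x_i=0$ is always strictly feasible, so (A) holds.

Both endpoints of player $i$'s feasible interval are nonincreasing in $x_{i+1}$, and so is its unconstrained minimizer. As before, the GNE is unique. It is $x^*=(\frac12,\frac12,\frac12)$, with all constraints active and $\lambda^*=(1,1,1)$.

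The off-diagonal blocks of $\mathcal JT$ at this point are $\frac32I$ and $-\frac32I-\frac12\Pi$, and the lower right block is zero. The point is thus regular, and Theorem 4.2(iv) applies again.

## 6. Conclusion

A continuous-time distributed algorithm has been given for smooth games with player-wise convex costs and constraints. On compact boxes and under a constraint qualification, it approaches the equilibrium set with probability one, without monotonicity and over switching digraphs. After local normalization, its gains do not depend on the game. Convergence is exponential when all KKT points are regular. Two questions remain open: the best possible exponent in Theorem 4.2(ii), and whether game-independent gains can be combined with messages of size $O(d)$.

## Appendix A. Proof of Lemma 2.1

Let $\Phi(t',t)$ be the transition matrix of $\dot e=-\eta L(t)e$. It is row stochastic. Since $nI-L\ge[a_{ik}]$ entrywise,
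$$\Phi(t+\Delta,t)\ge e^{-\eta n\Delta}\Big(I+\eta\int_t^{t+\Delta}[a_{ik}(t')]\,dt'\Big).$$
Each such factor has a positive diagonal and a strongly connected pattern of entries bounded away from zero. Hence all entries of $\Phi(t+n\Delta,t)$ are at least some $c_0>0$.

Multiplication by such a matrix reduces the oscillation of a vector by a factor of at most $1-c_0$. So there is a probability vector $p(t)$, with entries at least $c_0$, such that
$$\Psi(t',t):=\Phi(t',t)-\mathbf 1p(t)^T\quad\text{satisfies}\quad\|\Psi(t',t)\|\le Ce^{-c(t'-t)}.$$
The identity $p(t)^T=p(t')^T\Phi(t',t)$ gives $\dot p^T=\eta p^TL$, and hence $\partial_t\Psi=\eta\Psi L$.

Put $Q(t)=\int_t^\infty\Psi(t',t)^T\Psi(t',t)\,dt'$. This matrix is bounded and positive semidefinite, and $Q\mathbf 1=0$. For $\vartheta\in(0,1]$, define
$$|e|_t^2=\sum_ip_i\|e_i\|^2+\vartheta\sum_{i,k}Q_{ik}\langle e_i,e_k\rangle .$$
Along $\dot e_i=-\mathcal L_ie$, the first sum has derivative $-\eta\sum_{i,k}p_ia_{ik}\|e_i-e_k\|^2\le0$. The second sum has derivative $-\sum_i\|e_i-\bar e\|^2$.

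Write $D_1^2=\sum_i\|e_i-\bar e\|^2$ and $D_2^2=\sum_i\|E_ie_i\|^2$. Including the remaining terms of $\dot e_i$ and using $Q\mathbf 1=0$, we obtain
$$\frac d{dt}|e|_t^2\le-\vartheta D_1^2-2c_0D_2^2+C\vartheta D_1D_2+C\|e\|\|\varpi\|.$$
For small $\vartheta$, Young's inequality gives (1). ∎

## Appendix B. Proof of Proposition 4.1

Let $\mathcal B=\{\|w\|\le C_0+1,\ |\tau|\le3\}$. On $\mathcal B$, the maps $H$ and $A$ are Lipschitz, uniformly in $\zeta$. Write
$$H_j=H_j^\circ+\chi_j\xi_j,\qquad\chi_j=\rho_j\pi_j\theta\tau,$$
where $H_j^\circ$ and $\chi_j$ do not depend on $\zeta$. For $\chi\in(0,1]$, put
$$Z_\chi=\{z\in Z:\chi_j(z)\ge\chi\text{ for all }j\}.$$
Until the last step, all constants are independent of $\zeta$, $\chi$ and $\delta$.

*Grid points.* Let $0<\delta\le c\chi$. The grid $\delta\mathbb Z^{d+1}\cap\mathcal B$ has at most $C\delta^{-d-1}$ points. If $z\in Z_\chi$, a nearest grid point $z'$ satisfies
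$$\chi_j(z')\ge\chi/2\ \text{ for all }j,\qquad\|H(z')\|\le C\delta. \tag{B.1}$$
Fix a grid point satisfying the first condition, and condition on all $\zeta_{jl}$ with $l\ge1$. The $H_j(z')$ are then independent and uniform on intervals of length at least $\chi/2$. So the second condition has conditional probability at most $C(\delta/\chi)^d$.

*Length.* Let $N_\delta$ be the number of grid points satisfying (B.1). Then $\mathbb E[\delta N_\delta]\le C\chi^{-d}$. The set $Z_\chi$ is covered by $N_\delta$ cubes of side $\delta$. Its one-dimensional Hausdorff measure is therefore at most
$$\ell_\chi:=C\liminf_{k\to\infty}k^{-1}N_{1/k}.$$
By Fatou's lemma,
$$\mathbb E\,\ell_\chi\le C\chi^{-d}. \tag{B.2}$$

*Conditioning.* Suppose in addition that $\sigma(A(z))\le\delta$. Then $\|\mu^TA(z')\|\le C\delta$ for some unit vector $\mu$. Let $J$ be the Jacobian of $(H_j/\chi_j)_{j}$ at $z'$, and put $\tilde\mu_j=\mu_j\chi_j(z')$. At $z'$,
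$$\tilde\mu^TJ=\mu^TA-\sum_j\mu_j\frac{H_j}{\chi_j}\nabla\chi_j^T=O(\delta/\chi),\qquad\|\tilde\mu\|\ge\chi/2 .$$
Hence $\sigma(J)\le C\delta/\chi^2$.

The matrix $J$ does not involve the $\zeta_{j0}$. Its rows are independent, and each is uniform on a box in $\mathbb R^{d+1}$ with side lengths between $c$ and $1$. If $\sigma(J)\le\delta'$, some row lies within $\sqrt d\,\delta'$ of the span of the others. This span has codimension at least two, so $\mathbb P(\sigma(J)\le\delta')\le C\delta'^2$.

Multiply by the conditional probability of (B.1) and sum over the grid. It follows that $\sigma(A)>\delta$ on all of $Z_\chi$, outside an event of probability at most
$$C\delta^{-d-1}(\delta/\chi)^d(\delta/\chi^2)^2=C\delta\chi^{-d-4}. \tag{B.3}$$

*Conclusion.* Let $\delta\to0$, and then let $\chi\to0$ along a sequence. This shows that, almost surely, $A$ has rank $d$ on $Z\cap\{\tau<1\}$. Together with (4), this proves (a).

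On $Z\cap\{\tau\le1/2\}$ we have $\theta\ge1/8$ and $\alpha_j+\beta_j\ge(h_j-l_j)/8$. Lemma 4.1 then gives $\pi_j\ge c\tau^2$, and so $\chi_j\ge c\tau^3$. Thus
$$Z\cap\{2^{-k}\le\tau\le1/2\}\subset Z_\chi\qquad\text{with}\quad\chi=c\,2^{-3k}.$$
For large $k$, apply (B.3) with $\delta=2^{-k(3d+13)}$, and apply Markov's inequality to (B.2). Outside an event of probability $C2^{-k}$, the set above has length at most $2^{k(3d+1)}$, and $\sigma(A)>2^{-k(3d+13)}$ on it. By the Borel–Cantelli lemma, almost surely both bounds hold for all large $k$.

Finally, each set $Z\cap\{\tau\ge\tau_0\}$ is a compact subset of a one-dimensional manifold on which $A$ has full rank. It therefore has finite length, and $A^+$ is bounded on it. This covers the finitely many remaining $k$ and the range $\tau\ge1/2$, and proves (b). ∎
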